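# Generalized Linear Bandits: Finite-Time Instance Optimality and the Cubic Price of Non-Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized linear bandit model of Filippi, Cappé, Garivier and Szepesvári. Their problem dependent regret bound scales as $\kappa^2d^2/\Delta$, where $\kappa$ is the ratio of the extreme slopes of the link and $\Delta$ is the smallest gap. We give a bound in terms of the Graves–Lai constant $C(\theta_*)$, which governs the best possible asymptotic regret and can stay bounded as $\Delta\to0$. In models with an intercept, the regret of our algorithm is at most $\kappa_r^3C(\theta_*)+dB$ at every horizon, up to logarithmic factors. Here $\kappa_r\le\kappa$ is the slope ratio over intervals of a chosen length $r$, and $B$ depends neither on the arms nor on the parameter. The exponent 3 is optimal. For convex links it drops to 2, which is again optimal. For the logistic link, $\kappa_r$ is a constant and our value of $B$ is optimal up to logarithmic factors.

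**Keywords:** generalized linear bandits, instance optimality, experimental design, multilevel Monte Carlo, lower bounds.

## 1 Introduction

In a generalized linear bandit, each of $K$ arms has a known feature vector $m_a\in\mathbb R^d$ and mean reward $\mu(m_a'\theta_*)$. The increasing link $\mu$ is known and the parameter $\theta_*$ is not. Filippi et al. [1] introduced this model and proved that GLM-UCB has regret of order $\kappa^2d^2/\Delta$ and $\kappa d\sqrt T$, up to logarithmic factors.

Two lines of work have sharpened these bounds. The first improves the dependence on $d$ and $\kappa$. Li et al. [2] obtained a $\sqrt{dT}$ rate for finitely many arms and smooth links. For self-concordant links, $\kappa$ has been removed from the leading term [3, 4, 5]. Mason et al. [6] gave a gap dependent bound of order $d/\Delta$ for logistic bandits.

The second line starts from the observation that $1/\Delta$ can greatly overstate the difficulty of an instance, because poor arms may reveal which of two nearly tied arms is better [8]. The correct asymptotic quantity is the constant $C(\theta_*)$ of Graves and Lai [7]. It is attained or approached for linear bandits in [8, 9, 10]. The closest earlier result for non-linear links is that of Wagenmaker and Foster [11], whose general theory gives a leading term arbitrarily close to $C(\theta_*)\log T$. Their remainder, however, is polynomial in $1/\Delta$, and it can dominate until $T$ is exponentially large.

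We determine how far $C(\theta_*)$ controls the finite-time regret under a non-linear link. Our first result is an upper bound, valid at all horizons, in which the gaps enter only through $C(\theta_*)$ and a logarithm. Non-linearity at scales below $r$ costs a factor $\kappa_r^3$, and non-linearity at larger scales costs an additive term. Our second result is that neither cost can be reduced by a polynomial factor. In particular, the right exponent here is 3, although it is 2 in the bound of [1].

Section 2 sets up the model and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 works out an example. The appendix contains all proofs.

## 2 Generalized Linear Bandits, Allocations

The arms $a\in\mathsf A$ have $K\ge2$ distinct feature vectors that span $\mathbb R^d$. The agent knows a compact interval $I$ containing every *index* $z_a=m_a'\theta_*$, and we set $\Theta=\{\theta:m_a'\theta\in I\text{ for all }a\}$. At time $t$ the agent plays $A_t$ and receives $R_t$, where

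$$\mathbb E[R_t\mid\mathcal F_{t-1}]=\mu(z_{A_t}),\qquad \operatorname{Var}(R_t\mid\mathcal F_{t-1})\le V(z_{A_t}).\tag{1}$$

The function $V$ is known, and $\mathcal F_{t-1}$ contains the past, the agent's coin flips so far, and $A_t$. For rewards in $[0,R_{\max}]$, as in [1], one may take $V=R_{\max}^2/4$.

Let $a_*$ be an optimal arm, with index $z_*$. Write

$$g_a=z_*-z_a,\qquad \Delta_a=\mu(z_*)-\mu(z_a),\qquad \Delta=\min_{a\ne a_*}\Delta_a,\qquad \mathrm{Regret}_T=\sum_{t=1}^T\Delta_{A_t}.$$

The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

**Constants of the link.** Let $c_\mu$ and $k_\mu$ be the minimum and maximum of $\dot\mu$ on $I$, and let $\kappa=k_\mu/c_\mu$. (In [1] the letter $\kappa$ has another meaning.) Let $\bar\Delta$ be the length of $\mu(I)$. For $0<r\le|I|$, define

$$\kappa_r=\max_{|z-\tilde z|\le r}\frac{\dot\mu(z)}{\dot\mu(\tilde z)},\qquad \bar\sigma^2=\max\frac{V}{\dot\mu^2},\qquad \rho=\frac{\max(V/\dot\mu)}{\min(V/\dot\mu)},\qquad B=\bar\Delta\Big(1+\frac{\rho\kappa_r^2\bar\sigma^2}{r^2}\Big),$$

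with all extrema taken over $I$.

**The Graves–Lai constant.** Suppose that $a_*$ is unique and that an arm of index $z$ gives independent rewards with law $P_z$. Call $\theta\in\Theta$ *confusing* if $m_{a_*}'\theta=z_*<\max_am_a'\theta$. Then

$$C(\theta_*)=\inf_{N\ge0}\Big\{\sum_aN_a\Delta_a:\ \sum_aN_a\,\mathrm{KL}(P_{z_a},P_{m_a'\theta})\ge1\text{ for all confusing }\theta\Big\}.\tag{2}$$

Any policy whose expected regret is subpolynomial on all of $\Theta$ satisfies $\liminf_T\mathbb E[\mathrm{Regret}_T]/\log T\ge C(\theta_*)$ [7].

**Allocations.** An allocation is a vector $n\in[0,\infty)^{\mathsf A}$, and its mass is $\sum_an_a$. It *covers* vectors $(x_a)$ at tolerances $(\tau_a)$ if

$$x_bx_b'\preceq\tau_b^2\sum_an_ax_ax_a'\quad\text{for every }b.$$

We use two known facts.

*Fact 1* [13]. Any finite family in $\mathbb R^d$ is covered at tolerance 1 by an allocation of mass at most $d$.

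*Fact 2* [14]. For positive semidefinite $p\times p$ matrices $S_i$ with sum $S$, there are weights $w_i\ge0$, of which $O(p)$ are non-zero, such that $S\preceq\sum_iw_iS_i\preceq2S$.

Suppose each arm has a non-negative price, and apply Fact 2 to the block matrices $n_a\operatorname{diag}(x_ax_a',\text{price}_a)$. This shows that a covering allocation can be *sparsified*: it still covers, its total price at most doubles, and it uses at most $c_0d$ arms. Here $c_0\ge2$ is universal.

## 3 The GLM-Design Algorithm

The algorithm takes $r$ and $\delta\in(0,1)$ as inputs. Set

$$J=\lceil\log_2(c_0d)\rceil,\qquad \omega=1-1/\kappa_r,\qquad \Lambda=(1+3\omega J)^2,\qquad \eta=r/(32\kappa_r).$$

A *window* is a closed subinterval of $I$ of length at most $r$. When arm $a$ is assigned a window $I_a$, we write $c_a$ and $k_a$ for the minimum and maximum of $\dot\mu$ on it. We write $V_a$ for the maximum of $V$ on it, and set $\sigma_a^2=V_a/c_a^2$.

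**Measuring an index.** Let $\psi(y)=\mu^{-1}(y)-y/k_a$ on $\mu(I_a)$, extended continuously by constants outside. Let $\pi_0=1$ and $\pi_j=2^{-j}/J$ for $1\le j\le J$.

To measure $z_a$ at precision $\nu$, first play $a$ for $s=\lceil\Lambda\sigma_a^2\nu\rceil$ rounds. This is level 0. After level $j<J$, with probability $\pi_{j+1}/\pi_j$ move to level $j+1$ by doubling the number of plays, and otherwise stop. Let $H$ be the last level and $\bar R_j$ the mean of the first $2^js$ rewards. Return

$$Z=\frac{\bar R_0}{k_a}+\psi(\bar R_0)+\sum_{j=1}^H\frac{\psi(\bar R_j)-\psi(\bar R_{j-1})}{\pi_j}.\tag{3}$$

The expected number of plays is $s(1+\sum_{j\ge1}\pi_j2^{j-1})=3s/2$.

**The procedure Estimate.** Its inputs are:

- vectors $x_a$, equal either to $m_a$ or to $m_{\hat a}-m_a$ for a fixed arm $\hat a$;
- tolerances $\tau_a>0$ and a sparsified allocation $n$ covering $(x_a)$ at these tolerances;
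- a *charge* $\beta_a>0$ for each play of $a$, and a confidence level $\delta'$.

One *pass* measures $x_a'\theta_*$ for every $a$ with $n_a>0$. It does so by one or two uses of (3), each at precision $576^2n_a$. From the measurements $Y_a$ it computes $W^+\sum_an_ax_aY_a$, where $W=\sum_an_ax_ax_a'$ and $W^+$ is the pseudo-inverse. The expected charge of a pass is known in advance. A pass that is about to exceed nine times this amount is aborted and returns 0.

Let $\mathcal N$ be a maximal set of arms whose vectors $x_b/\tau_b$ are more than $1/2$ apart in the norm with unit ball $\operatorname{conv}\{\pm x_a/\tau_a\}$. Run $\lceil7\log(|\mathcal N|/\delta')\rceil$ passes. For $b\in\mathcal N$, let $\mathrm{med}_b$ be the median of the resulting estimates of $x_b'\theta_*$. Return

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\max_{b\in\mathcal N}|x_b'\theta-\mathrm{med}_b|/\tau_b.$$

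The *budget* of the call is the number of passes times the charge limit of one pass.

**Calibration.** Using Facts 1 and 2, take a sparsified allocation of mass at most $2d/(12\eta)^2$ that covers $(m_a)$ at tolerance $12\eta$. Let $K_0$ be the size of its support.

Play each arm of the support in $\lceil7\log(4K_0/\delta)\rceil$ blocks of $\lceil36\bar\sigma^2/r^2\rceil$ rounds. Project the block means on $\mu(I)$, apply $\mu^{-1}$ and take the median. The points of $I$ within $r/2$ of this median form a temporary window for the arm. Now run Estimate with $x_a=m_a$, charges $\bar\Delta$ and confidence $\delta/4$. Let $\tilde z_a$ be the projection of $m_a'\hat\theta$ on $I$, and let $\tilde z_\star=\max_a\tilde z_a$.

An arm is *near* if $\tilde z_a\ge\tilde z_\star-r/4$, and *far* otherwise. From now on, all near arms share the window $I_\star=I\cap[\tilde z_\star-r/2,\tilde z_\star+r/2]$, with constants $c_\star,k_\star,V_\star,\sigma_\star$. A far arm has the window $I\cap[\tilde z_a-r/2,\tilde z_a+r/2]$ and the charge

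$$\beta_a=\mu(\tilde z_\star)-\mu(\tilde z_a)+(k_\star+k_a)\eta.$$

**Algorithm 1: GLM-Design**

Calibrate, and set $\hat g_a=\tilde z_\star-\tilde z_a$. Then, for $\ell=1,2,\dots$:

1. Set $\epsilon_\ell=2^{3-\ell}\eta$ and choose a leader $\hat a$ with $\hat g_{\hat a}=0$. If $\hat g_a>\epsilon_\ell/2$ for all $a\ne\hat a$, play $\hat a$ forever.
2. Set $x_a=m_{\hat a}-m_a$ and $\tau_a=\hat g_a+\epsilon_\ell$. For near arms, set $\beta_a=\min\{\bar\Delta,2k_\star\tau_a\}$.
3. Minimize $\sum_an_a(\sigma_a^2\beta_a+\sigma_{\hat a}^2\beta_{\hat a})$ over allocations covering $(x_a)$ at tolerances $(\tau_a)$, and sparsify the solution. Let $Q_\ell$ be the budget of Estimate for these inputs and confidence $\delta/(4\ell^2)$.
4. Play $\hat a$ for $\lceil Q_\ell/(k_\star\epsilon_\ell)\rceil$ rounds.
5. Run Estimate and set $\hat g_a=x_a'\hat\theta-\min_bx_b'\hat\theta$.

### 3.1 Discussion

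**Relation to experimental design.** The phase structure and the cost-weighted design of Step 3 are adapted from RegretMED [12], an algorithm for linear bandits whose published gap dependent bound scales as $1/\Delta$. The use of medians is classical [18].

**Why the estimator is randomized.** The bias of $\mu^{-1}(\bar R_0)$ can be as large as its standard deviation. Least squares combines about $d$ such measurements, so their biases can exceed the noise by a factor $\sqrt d$. Mason et al. [6] discuss a related bias of the logistic likelihood estimator. Formula (3) is a truncated form of the randomized multilevel estimators of [15, 16]. It makes the bias $\sqrt d$ times smaller and needs no second derivative of $\mu$. Its overhead is $\Lambda\lesssim\log^2(2d)$, and $\Lambda\le16$ when $\kappa_r\le1+1/J$.

## 4 Theoretical Analysis

### 4.1 Regret Bounds

The first two assumptions hold throughout.

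**Assumption 1.** *On $I$, the link is continuously differentiable with $c_\mu>0$.*

**Assumption 2.** *The rewards satisfy (1). The function $V$ is continuous and positive on $I$, and $V(z)\le2V(\tilde z)$ whenever $|z-\tilde z|\le r$.*

With constant $V$, these cover the setting of [1], with its slope bounds imposed on an interval containing the indices. The third assumption is used only to compare the regret with (2).

**Assumption 3.** *The rewards are independent, with laws satisfying*

$$\mathrm{KL}(P_z,P_{\tilde z})\le2(\mu(z)-\mu(\tilde z))^2/V(\tilde z).$$

*The model has an intercept: some $u_0$ satisfies $m_a'u_0=1$ for all $a$. Every $z_a$ is at distance at least $r/8$ from the endpoints of $I$.*

Gaussian, Bernoulli and Poisson rewards satisfy the divergence bound with $V$ equal to their variance. The intercept cannot simply be dropped. With the arms $\pm1\in\mathbb R$, no parameter is confusing and $C(\theta_*)=0$, yet the agent must still learn the sign of $\theta_*$.

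Write $L(j)=\min\{d,\log K\}+\log(2j/\delta)$.

**Theorem 1 (Problem Dependent Upper Bound).** *Suppose that the optimal arm is unique, and let $\ell_*=1+\log_2(\bar\Delta/\Delta)$. Under Assumptions 1–3, with probability at least $1-\delta$, for all $T$,*

$$\mathrm{Regret}_T\lesssim\Lambda L(\ell_*)\,\ell_*\big(\kappa_r^3\,C(\theta_*)+dB\big).\tag{4}$$

*If $\mu$ is convex, $\kappa_r^3$ can be replaced by $\kappa_r^2$. On the same event, and without Assumption 3,*

$$\mathrm{Regret}_T\lesssim\Lambda L(\ell_*)\Big(\frac{\kappa_r^2\,d\,V(z_*)}{\Delta}+\ell_*dB\Big).\tag{5}$$

Bound (4) is the main result. Bound (5) shows that the same algorithm also sharpens the $1/\Delta$ term of [1, Theorem 1], replacing $\kappa$ by $\kappa_r$ and one factor $d$ by $\min\{d,\log K\}$.

For logistic or Poisson regression with $|I|\ge\log2$, take $r=\log2$ and $V=\dot\mu$. Then $\kappa_r\le2$ and $\rho=1$. Up to logarithmic factors, (4) becomes $C(\theta_*)+d\bar\Delta(1+1/c_\mu)$.

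The algorithm also keeps a $\sqrt T$ guarantee, even when several arms are optimal.

**Theorem 2 (Problem Independent Upper Bound).** *Let $\ell_T=1+\log_2T$. Under Assumptions 1–2, with probability at least $1-\delta$, for all $T$,*

$$\mathrm{Regret}_T\lesssim\kappa_r\sqrt{\Lambda L(\ell_T)\,d\,V(z_*)\,T}+\Lambda L(\ell_T)\,\ell_T\,dB.$$

The proof of (4) compares every phase with the allocation (2). That allocation may rely on arms whose gaps are far below the current accuracy, and the agent cannot yet know that these arms are cheap. We show that they have small total leverage, so they can be replaced at a comparable cost.

### 4.2 Lower Bounds

**Theorem 3 (The Exponents Are Optimal).** *Let $\kappa$ exceed a universal constant, and let $0<h\le1/(8\kappa^3)$. There is a model with Bernoulli rewards, $\kappa_r=\kappa$, $d\lesssim\log\kappa$ and $B\lesssim\kappa^5$, and a finite family of parameters, with the following properties.*

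1. *Each parameter satisfies Assumptions 1–3, with $\Delta\ge h$ and $C(\theta_*)\lesssim(\log\kappa)^3/(\kappa^2h)$.*
2. *For every policy and every $\delta<1/16$, there are a horizon $T$ and a parameter in the family such that, with probability greater than $\delta$,*

$$\mathrm{Regret}_T\gtrsim\frac{\kappa}{h}\log\frac1\delta\gtrsim\frac{\kappa^3}{(\log\kappa)^3}\,C(\theta_*)\log\frac1\delta.$$

*There is also such a model with a convex link, with $C(\theta_*)\lesssim(\log\kappa)^3/(\kappa h)$ and with $\kappa^2$ in place of $\kappa^3$ in the last expression.*

Take $h=\kappa^{-p}$ for a large constant $p$. Then any given polynomial in $\kappa$ is negligible compared with $\kappa/h$, while $d$ and $\ell_*$ are logarithmic in $\kappa$. So the exponents in Theorem 1 cannot be lowered, even if one allows extra polynomial factors in $d$ and $\ell_*$ and an additive polynomial in $\kappa$.

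In the construction, an agent that knows $\theta_*$ can verify it using cheap arms at the top of a steep part of the link. An agent that must search sees mostly arms on the flat part below. Each play there is $\kappa^2$ times less informative and $\kappa$ times more costly. The use of nearly orthogonal arms to hide the optimum is in the spirit of Dong et al. [17].

**Theorem 4 (The Additive Term Is Needed).** *Consider logistic rewards on $I=[-M-4,M+4]$, with $r=\log 2$ and $M$ larger than a universal constant, so that $\log(1/c_\mu)$ is of order $M$. There is an arm set with $d\lesssim M^3$, and a finite family of parameters satisfying Assumptions 1–3 with $\Delta\gtrsim1$ and $C(\theta_*)\lesssim M^{11}$, for which the following holds. For every policy and every $\delta<1/16$, there are a horizon and a parameter in the family such that $\mathrm{Regret}_T\gtrsim\log(1/\delta)/c_\mu$ with probability greater than $\delta$.*

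## 5 An Example

We adapt an example of [8] to the logistic link. Let $I=[-2,2]$, $\theta_*=(0,1,0)$ and $0<h\le1/4$, with arms

$$m_1=(1,1,0),\quad m_2=(1,0,1),\quad m_3=(1,0,0),\quad m_4=(1,1-h,2h).$$

Arm 1 is optimal and $\Delta$ is of order $h$. Suppose a perturbation fixes $z_1$ and moves $z_2$ and $z_3$ by $t_2$ and $t_3$. Then it moves $z_4$ by $h(2t_2-t_3)$. A confusing parameter therefore has $\max(|t_2|,|t_3|)>1/3$, and so $C(\theta_*)\lesssim1$.

At every horizon, Theorem 1 gives

$$\mathrm{Regret}_T\lesssim\log(1/h)\,\log\big(2\log(1/h)/\delta\big).$$

The problem dependent bounds of [1, 6, 11] all contain a power of $1/h$ on this instance.

## 6 Conclusions

The Graves–Lai constant controls the regret of generalized linear bandits at every horizon, at a multiplicative price equal to the cube of the local slope ratio. This price cannot be reduced in general.

Our bound does not recover the exact leading constant as $T\to\infty$, and in that limit the guarantee of [11] is sharper. We do not claim that the logarithmic factors are optimal, and we have not tuned the numerical constants. Theorem 3 uses a dimension of order $\log\kappa$, so the best exponent in a fixed dimension remains open.

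## A Supplementary Material: Proofs

Sections A.1 and A.2 treat estimation, and Section A.3 bounds the cost of a phase. The theorems follow in Section A.4.

### A.1 Moments and tails of the estimators

**Lemma 1.** *If $z_a\in I_a$, then, conditionally on the past, the output of (3) satisfies*

$$\mathbb E(Z-z_a)^2\le1/\nu,\qquad|\mathbb EZ-z_a|\le2^{-J/2}/\sqrt\nu.$$

*Proof.* Let $\chi_j=\mathbf 1\{H\ge j\}$, and let $S_j$ be the sum of the first $2^js$ centered rewards. The coin that decides $\chi_{j+1}$ is independent of the past and is flipped before the new rewards are drawn. Hence

$$\mathbb E[\chi_{j+1}S_{j+1}^2]\le\frac{\pi_{j+1}}{\pi_j}\mathbb E[\chi_jS_j^2]+\pi_{j+1}2^jsV_a.$$

By induction, $\mathbb E[\chi_jS_j^2]\le\pi_j2^jsV_a$.

The function $\psi$ is Lipschitz with constant $1/c_a-1/k_a\le\omega/c_a$. Setting $D_j=\psi(\bar R_j)-\psi(\mu(z_a))$ and $v=\omega^2\sigma_a^2/s$, we get $\mathbb E[\chi_jD_j^2]\le\pi_j2^{-j}v$. Summation by parts gives

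$$Z-z_a=\frac{\bar R_0-\mu(z_a)}{k_a}+\sum_{j=0}^{J-1}D_j\Big(\frac{\chi_j}{\pi_j}-\frac{\chi_{j+1}}{\pi_{j+1}}\Big)+\frac{\chi_JD_J}{\pi_J}.$$

The first term is centered and has second moment at most $\sigma_a^2/s$. The terms of the sum are martingale differences, each with second moment at most

$$\mathbb E[\chi_jD_j^2]/(\pi_j\pi_{j+1})\le2Jv.$$

The last term has second moment at most $Jv$. By Cauchy–Schwarz, its mean is at most $\sqrt{2^{-J}v}$ in absolute value.

The $L^2$ norm of $Z-z_a$ is thus at most $(1+3\omega J)\sigma_a/\sqrt s\le\nu^{-1/2}$. The bias bound follows from $v\le1/\nu$. ∎

We use the following consequence of the Azuma–Hoeffding inequality. Suppose each of $p$ successive estimates misses a fixed interval with conditional probability at most $2/9$. Then their median misses it with probability at most $e^{-2p(5/18)^2}\le e^{-p/7}$.

**Lemma 2.** *Suppose that the window of each arm played contains its index. With conditional probability at least $1-\delta'$, Estimate returns $\hat\theta$ such that $|x_b'(\hat\theta-\theta_*)|\le\tau_b/12$ for all $b$. Moreover, $|\mathcal N|\le\min\{K,5^d\}$.*

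*Proof.* First ignore the abort rule. Formally, continue an aborted pass with fictitious rewards equal to their means.

Since $x_b$ lies in the range of $W$, the error of a pass in direction $x_b$ is $\sum_a\alpha_a(Y_a-x_a'\theta_*)$, where

$$\alpha_a=n_ax_b'W^+x_a,\qquad\sum_{a:n_a>0}\alpha_a^2/n_a=x_b'W^+x_b\le\tau_b^2.$$

Split each measurement error into its conditional mean and a martingale difference. The support has at most $2^J$ elements. By Lemma 1 and Cauchy–Schwarz, the $L^2$ norm of the error is at most

$$\frac2{576}\Big(\sum_a\frac{\alpha_a^2}{n_a}\Big)^{1/2}+\frac{2\cdot2^{-J/2}}{576}\sum_a\frac{|\alpha_a|}{\sqrt{n_a}}\le\frac{\tau_b}{144}.$$

By Chebyshev's inequality, the error exceeds $\tau_b/48$ with probability at most $1/9$. By Markov's inequality, the pass is aborted with probability at most $1/9$.

So with probability at least $1-\delta'$, every $\mathrm{med}_b$ is within $\tau_b/48$ of its target. The definition of $\hat\theta$ then gives $|x_b'(\hat\theta-\theta_*)|\le\tau_b/24$ for $b\in\mathcal N$. Maximality of $\mathcal N$ implies that, for every $u$,

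$$\max_b\frac{|x_b'u|}{\tau_b}\le\max_{b\in\mathcal N}\frac{|x_b'u|}{\tau_b}+\frac12\max_b\frac{|x_b'u|}{\tau_b}.$$

This proves the first claim. For the second, the balls of radius $1/4$ around the selected vectors are disjoint and lie in the ball of radius $5/4$. ∎

### A.2 A bound on the error of the estimated gaps

Two elementary inequalities will be used repeatedly:

$$\sigma_a^2\le2\bar\sigma^2\ \text{ for any window},\qquad k_\mu r\le\kappa_r\bar\Delta.\tag{6}$$

For the first, evaluate $V/\dot\mu^2$ at the point of the window where $\dot\mu$ is smallest. For the second, integrate $\dot\mu$ over a subinterval of length $r$ that contains its maximizer.

**Proposition 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which $|\tilde z_a-z_a|\le\eta$ for all $a$ and, at the start of each phase $\ell$,*

$$|\hat g_a-g_a|\le(g_a+\epsilon_\ell)/2\quad\text{for all }a.\tag{7}$$

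*On this event, the regret of the calibration is $\lesssim\Lambda L(1)\,dB$.*

*Proof.* Let $c$ be the smallest slope of $\mu$ on $I$ within distance $r/2$ of $z_a$. A block estimate errs by more than $r/2$ only if the block mean errs by more than $cr/2$. By Chebyshev's inequality and (6), this has probability at most $8/36=2/9$.

Hence all temporary windows contain their indices with probability at least $1-\delta/4$. Lemma 2 then gives $|\tilde z_a-z_a|\le\eta$, except with a further probability $\delta/4$. The calibration lasts $\lesssim\Lambda L(1)\,d(1+\bar\sigma^2/\eta^2)$ rounds, and each round costs at most $\bar\Delta$.

For $\ell=1$, (7) holds because $2\eta=\epsilon_1/2$. Assume it holds in phase $\ell$, so that $\tau_a\le\frac32(g_a+\epsilon_\ell)$. By Lemma 2, except with probability $\delta/(4\ell^2)$, the errors $e_a=x_a'(\hat\theta-\theta_*)$ satisfy $|e_a|\le(g_a+\epsilon_\ell)/8$.

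The new estimate is $g_a+e_a-\min_b(g_b+e_b)$, and this minimum lies in $[-\epsilon_\ell/8,\epsilon_\ell/8]$. The new error is therefore at most

$$g_a/8+\epsilon_\ell/4\le(g_a+\epsilon_{\ell+1})/2.$$

The failure probabilities sum to less than $\delta$. ∎

For the rest of the proof of the upper bounds we work on $\mathcal E$. Since $\eta\le r/32$, the following statements hold.

- The arm $a_*$ is near, and each $I_a$ contains $I\cap[z_a-r/8,z_a+r/8]$.
- A near arm satisfies $c_\star g_a\le\Delta_a\le k_\star g_a$. By (7), $\Delta_a\le\beta_a\le3k_\star(g_a+\epsilon_\ell)$.
- A far arm satisfies $g_a\ge r/8$, and hence $\Delta_a\ge\max(c_a,c_\star)r/8$. It follows that $\Delta_a\le\beta_a\le\Delta_a+2(k_\star+k_a)\eta\le2\Delta_a$.
- By (7), the leader has $g_{\hat a}\le\epsilon_\ell\le4\eta$, so it is near.
- Every optimal arm has $\hat g_a\le\epsilon_\ell/2$, so Step 1 can commit only to an optimal arm.

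Define

$$\lambda=k_\star\sigma_\star^2,\qquad p_a=\begin{cases}\lambda g_a&\text{if $a$ is near},\\ \sigma_a^2\Delta_a&\text{if $a$ is far}.\end{cases}$$

By (6), $\lambda\le2\kappa_r\bar\sigma^2\bar\Delta/r$. We also have $\lambda\le2\kappa_r\max(V/\dot\mu)$, and a far arm has $p_a\ge(r/8)\min(V/\dot\mu)$. Together with $g_a\le r$ for near arms, these give

$$p_a\le2Br^2\ \text{ for all }a,\qquad\lambda^2\le32Bp_a\ \text{ for far }a,\qquad\lambda k_\star\le2\kappa_r^2V(z_*).\tag{8}$$

### A.3 A bound on the cost of a phase

Let $y_a=m_{a_*}-m_a$, and define

$$\Gamma(\epsilon)=\min\Big\{\sum_an_a(p_a+\lambda\epsilon):\ n\text{ covers }(y_a)\text{ at tolerances }(g_a+\epsilon)\Big\}.$$

We use $\epsilon=0$ only when $a_*$ is unique. The three propositions below compare the regret of a phase with $\Gamma(\epsilon_\ell)$, then $\Gamma(\epsilon)$ with $\Gamma(0)$, and finally $\Gamma(0)$ with $C(\theta_*)$.

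**Proposition 2.** *The regret of phase $\ell$ is $\lesssim\Lambda L(\ell)(\Gamma(\epsilon_\ell)+d\bar\Delta)$. The part of it incurred by time $T$ is at most $2Tk_\star\epsilon_\ell$.*

*Proof.* Write $\epsilon=\epsilon_\ell$. Let $n$ attain $\Gamma(\epsilon)$ and let $W=\sum_an_ay_ay_a'$. Obtain $\tilde n$ from $n$ by adding the mass $\sum_an_a$ to $a_*$. Then $\sum_a\tilde n_a(p_a+\lambda\epsilon)\le2\Gamma(\epsilon)$.

Since $y_a=x_a-x_{a_*}$, we have $W\preceq2\sum_a\tilde n_ax_ax_a'$. Since $x_b=y_b-y_{\hat a}$, we have, for every $u$,

$$|x_b'u|\le(g_b+3\epsilon)\sqrt{u'Wu}\le6\tau_b\sqrt{u'Wu}.$$

So $72\tilde n$ is feasible in Step 3. The price of arm $a$ in that step is at most $5(p_a+\lambda\epsilon)$. Sparsification at most doubles the total price, and rounding the numbers of plays adds $\lesssim d\bar\Delta$ to the expected charge of a pass. Hence

$$Q_\ell\lesssim\Lambda L(\ell)(\Gamma(\epsilon)+d\bar\Delta).$$

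Charges dominate gaps, so Step 5 costs at most $Q_\ell$. Step 4 costs at most $k_\star\epsilon$ per round and at most $Q_\ell+\bar\Delta$ in total. Finally, if Step 5 starts by time $T$, then Step 4 has been completed, and so $Q_\ell\le Tk_\star\epsilon$. ∎

The next lemma adapts the log-determinant argument of [13] to a design from which a part has been removed.

**Lemma 3.** *Let finitely many vectors $v_b$ span a Euclidean space $E$. Let $W=P+D$ be positive definite on $E$, with $P,D\succeq0$. Suppose that $v_b'W^{-1}v_b\le1$ for all $b$, and that $\operatorname{tr}(W^{-1}D)\le\nu$ with $\nu>0$. Then some allocation $w$ of mass $\nu$ satisfies*

$$v_bv_b'\preceq2\Big(P+\sum_aw_av_av_a'\Big)\quad\text{for all }b.$$

*Proof.* Change coordinates so that $W=\mathrm{Id}$. Among allocations of mass $\nu$, choose $w$ to maximize $\log\det(P+G)$, where $G=\sum_aw_av_av_a'$. The matrix $U=P+G$ is invertible, and first-order optimality gives

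$$\nu\,v_b'U^{-1}v_b\le\operatorname{tr}(U^{-1}G)\quad\text{for all }b.$$

Since $P\preceq\mathrm{Id}$, we have $U^{-1}\succeq(\mathrm{Id}+G)^{-1}\succeq\mathrm{Id}-G$. Therefore

$$\operatorname{tr}(U^{-1}G)=\dim E-\operatorname{tr}(U^{-1}P)\le\dim E-\operatorname{tr}P+\operatorname{tr}(GP)\le\operatorname{tr}D+\operatorname{tr}G\le2\nu.$$

So $v_b'U^{-1}v_b\le2$ for all $b$, which is the claim. ∎

**Proposition 3.** *For $\epsilon>0$, we have $\Gamma(\epsilon)\le d(\lambda/\epsilon+128B)$. If $a_*$ is unique, then also $\Gamma(\epsilon)\lesssim\Gamma(0)+dB$.*

*Proof.* Let $v_a=y_a/(g_a+\epsilon)$. A unit of weight on $v_av_a'$ costs

$$\frac{p_a+\lambda\epsilon}{(g_a+\epsilon)^2}\le\frac\lambda\epsilon+128B.\tag{9}$$

For near arms this is immediate. For far arms it follows from (8) and $g_a\ge r/8$. Fact 1 now gives the first claim, and also the second when $\lambda/\epsilon\le B$.

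Assume then that $\lambda/\epsilon>B$. Let $n$ attain $\Gamma(0)$, and let $S$ be the set of near arms with $g_a\le\epsilon$. A near arm outside $S$ has $\lambda\epsilon\le p_a$. By (8), a far arm has $\lambda\epsilon<\lambda^2/B\le32p_a$. Thus

$$\sum_{a\notin S}n_a(p_a+\lambda\epsilon)\le33\,\Gamma(0).$$

Let $W=\sum_an_ay_ay_a'$ and $D=\sum_{a\in S}n_ay_ay_a'$. By feasibility of $n$, the matrix $W$ is positive definite on the span of the $y_a$, and $y_a'W^{-1}y_a\le g_a^2$ there. Hence $v_a'W^{-1}v_a\le1$ and

$$\operatorname{tr}(W^{-1}D)\le\sum_{a\in S}n_ag_a^2\le\frac{\epsilon\,\Gamma(0)}\lambda=:\nu.$$

Take $w$ from Lemma 3. The allocation $2n_a\mathbf 1\{a\notin S\}+2w_a/(g_a+\epsilon)^2$ is feasible for $\Gamma(\epsilon)$. By (9), its cost is at most

$$66\,\Gamma(0)+258\,\nu\lambda/\epsilon=324\,\Gamma(0).\qquad∎$$

**Proposition 4.** *If $a_*$ is unique and Assumption 3 holds, then $\Gamma(0)\le4\kappa_r^3C(\theta_*)+128dB$. For a convex link, $\kappa_r^3$ can be replaced by $\kappa_r^2$.*

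*Proof.* Let $N$ be feasible in (2). Set $\phi_a=k_a$, except that for a convex link and a near arm $a\ne a_*$ we set $\phi_a=\Delta_a/g_a$. By Fact 1, some $w$ of mass at most $64d/r^2$ covers $(y_a)$ at tolerance $r/8$. We claim that

$$n_a=4N_a\phi_a^2/V_a+w_a$$

is feasible for $\Gamma(0)$.

Suppose it is not. After rescaling and a choice of sign, there is a vector $u$ with

$$\sum_an_a(y_a'u)^2<1,\qquad|y_a'u|\le g_a\ \text{ for all }a,\qquad-y_b'u=g_b\ \text{ for some }b\ne a_*.$$

Adding a multiple of $u_0$ changes no $y_a'u$. We may therefore assume that $m_{a_*}'u=0$, so that $m_a'u=-y_a'u$.

The term $w$ ensures that $|m_a'u|<r/8$. Hence $z_a+m_a'u\in I_a$, and

$$|\mu(z_a+m_a'u)-\mu(z_a)|\le\phi_a|m_a'u|.$$

When $\phi_a=\Delta_a/g_a$, this holds because chord slopes of a convex function increase and $z_a+m_a'u\le z_*$. Consequently,

$$\sum_a\frac{4N_a}{V_a}\big(\mu(z_a+m_a'u)-\mu(z_a)\big)^2<1.$$

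For small $t>0$, this inequality and the bounds $|m_a'u|<r/8$ remain true with $(1+t)u$ in place of $u$. Then $\theta_*+(1+t)u$ is confusing. Since $V\ge V_a/2$ on $I_a$, Assumption 3 shows that it violates the constraint in (2). This contradiction proves the claim.

It remains to bound the cost of $n$. By (8), $\sum_aw_ap_a\le128dB$. A far arm has $\phi_a^2p_a/V_a\le\kappa_r^2\Delta_a$. A near arm has

$$\phi_a^2p_a/V_a=\phi_a^2k_\star g_a/c_\star^2.$$

When $\phi_a=k_\star$, this is at most $\kappa_r^3\Delta_a$, because $g_a\le\Delta_a/c_\star$. When $\phi_a=\Delta_a/g_a\le k_\star$, it is at most $\kappa_r^2\Delta_a$. Taking the infimum over $N$ completes the proof. ∎

### A.4 Proof of the Main Theorems

#### A.4.1 Proof of Theorem 1

Let $g_{\min}=\min_{a\ne a_*}g_a$. If $2\epsilon_\ell<g_{\min}$, then (7) shows that Step 1 commits to $a_*$. So any phase that incurs regret has $\epsilon_\ell\ge g_{\min}/2$. By (6), such a phase satisfies

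$$2^\ell\le\frac r{2\kappa_rg_{\min}}\le\frac{k_\mu r}{2\kappa_r\Delta}\le\frac{\bar\Delta}{2\Delta},$$

and thus $\ell\le\ell_*$. Propositions 1 and 2 give

$$\mathrm{Regret}_T\lesssim\Lambda L(\ell_*)\Big(\ell_*dB+\sum_{\ell:\,\epsilon_\ell\ge g_{\min}/2}\Gamma(\epsilon_\ell)\Big).$$

Propositions 3 and 4 now yield (4) and its version for convex links.

For (5), the first part of Proposition 3 bounds the sum by $4d\lambda/g_{\min}+128\ell_*dB$. If the sum is not empty, then $g_{\min}\le8\eta\le r/4$. In that case $[z_*-g_{\min},z_*]\subset I_\star$, so $\Delta\le k_\star g_{\min}$. By (8), $\lambda/g_{\min}\le2\kappa_r^2V(z_*)/\Delta$. ∎

#### A.4.2 Proof of Theorem 2

Fix $T$ and set

$$\epsilon=\max\Big\{\frac{\epsilon_1}T,\ \sqrt{\frac{\Lambda L(\ell_T)\,d\lambda}{Tk_\star}}\Big\}.$$

Phases with $\epsilon_\ell\ge\epsilon$ have $\ell\le\ell_T$. By Propositions 1–3, these phases and the calibration together cost

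$$\lesssim\Lambda L(\ell_T)(d\lambda/\epsilon+\ell_TdB).$$

By Proposition 2, the other phases cost at most $4Tk_\star\epsilon$ up to time $T$. The result follows from $k_\star\epsilon_1\le\bar\Delta$ and the last inequality in (8). ∎

#### A.4.3 Proof of Theorems 3 and 4

**The arms.** Fix $M\ge4$, $h>0$ and an integer $n\ge4$, and let $q=\lceil4M^2\log(2n)\rceil$. By Hoeffding's inequality and a union bound, there is a set $X\subset\{-1,1\}^q$ of size $n$ such that $|x'y|\le q/M$ for distinct $x,y\in X$.

We work in dimension $d=q+2$. Each $y\in X$ defines a *group* of arms, consisting of a *head* $(1,0,My)$ and $2q$ *probes*

$$(1,\,-1-sy_j/q,\,My+s\mathbf e_j),\qquad s=\pm1,\quad1\le j\le q.$$

For Theorem 3 we add an *anchor* arm $(1,-\kappa^2,0)$.

The family consists of the parameters $\theta^x=(\zeta,h,hx/q)$ for $x\in X$, where $\zeta$ is specified below. We also use the reference parameter $\theta^0=(\zeta,h,0)$.

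Under $\theta^x$, the head of group $x$ has index $\zeta+Mh$ and is the unique optimal arm. Its probes have index $\zeta+(M-1)h$. All other groups have indices in $[\zeta-3h,\zeta+h]$, and so do all groups under $\theta^0$. The anchor has the same index under all these parameters.

**Confusing parameters.** Let $\theta^x+u$ be confusing, and write the last $q+1$ coordinates of $u$ as $(\alpha,\ \alpha x/q+w)$. The optimal index is unchanged, so the index of an arm $a$ with features $(1,t,v)$ moves by

$$-\alpha g_a/h+(v-Mx)'w.\tag{10}$$

In particular, the probes of group $x$ move by $-\alpha\pm w_j$.

Some suboptimal arm moves up by more than $g_a\ge h$, and $\|v-Mx\|_1\le3Mq$ for every arm. Therefore $|\alpha|+3Mq\|w\|_\infty\ge h$, which gives

$$\max\{|\alpha|,\|w\|_\infty\}\ge2t_0,\qquad\text{where }t_0=h/(8Mq).\tag{11}$$

**The cost of searching.** Suppose that, for some $\iota\le1/8$ and every $x$, the divergence of one reward from $\theta^0$ to $\theta^x$ is at most $\iota$ outside group $x$ and at most $n\iota$ inside it. Let

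$$T=\lfloor\log(1/\delta)/(8\iota)\rfloor\gtrsim\log(1/\delta)/\iota.$$

Fix a policy. Under $\theta^0$, some group $x$ is played at most $T/n$ times in expectation. By the chain rule, the divergence between the two laws of the history is at most $2\iota T\le\frac14\log(1/\delta)$.

Let $F$ be the event that at least $T/2$ plays fall outside group $x$. Markov's inequality gives $\mathbb P_{\theta^0}(F)\ge1/2$. By data processing,

$$\tfrac12\log\frac1{\mathbb P_{\theta^x}(F)}-\log2\le\tfrac14\log\frac1\delta,\qquad\text{so}\qquad\mathbb P_{\theta^x}(F)\ge\frac{\sqrt\delta}4>\delta.\tag{12}$$

For Bernoulli laws with means $p$ and $\tilde p$, we use the standard bounds

$$2(p-\tilde p)^2\le\mathrm{KL}\le\frac{(p-\tilde p)^2}{\tilde p(1-\tilde p)}.$$

**Theorem 3.** Take $M=4$, $\zeta=0$ and $n=\lceil\kappa^2\rceil$. Then $q\lesssim\log\kappa$, and $\kappa^2\ge16q$ for large $\kappa$. Let $I=[-1/(4\kappa),1/(4\kappa)]$, $r=|I|$ and $V=1/4$. Choose a continuously differentiable link with $\mu(0)=1/2$ and $1\le\dot\mu\le\kappa$, such that

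$$\dot\mu=1\ \text{ outside }(h,3h),\qquad\dot\mu=\kappa\ \text{ on }[2h,\,3h-t_0/2].$$

Then $\mu(I)\subset[1/4,3/4]$, and all indices are at most $1/(8\kappa)$ in absolute value. So Assumptions 1–3 hold, with $\kappa_r=\kappa$, $\Delta=h$ and $B\lesssim\kappa^5$.

By (11), a confusing parameter falls into one of two cases.

- If $\|w\|_\infty\ge2|\alpha|$, some probe of group $x$ moves down from $3h$ by at least $t_0$. Its mean changes by at least $\kappa t_0/2$.
- Otherwise $|\alpha|\ge t_0$. By (10), the anchor's index, and hence its mean, changes by at least $(\kappa^2-8q)|\alpha|\ge\kappa^2t_0/2$.

A feasible choice in (2) is therefore $N_a=2/(\kappa t_0)^2$ on each probe of group $x$ and $N_a=2/(\kappa^2t_0)^2$ on the anchor. The probes have gap $h$ and the anchor has gap at most $5\kappa^2h$. Hence $C(\theta^x)\lesssim q^3/(\kappa^2h)$.

The means under $\theta^0$ and $\theta^x$ differ by at most $4h$ outside group $x$, and by at most $7\kappa h$ inside it. So (12) applies with $\iota=262h^2$. Every arm outside group $x$ has gap at least $\kappa h/2$. On $F$, the regret is thus at least

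$$T\kappa h/4\gtrsim(\kappa/h)\log(1/\delta).$$

For the convex case, take $\dot\mu$ non-decreasing, equal to 1 below $h$ and to $\kappa$ above $2h$. The probes now have gap $\kappa h$, which gives $C(\theta^x)\lesssim q^3/(\kappa h)$. All the other bounds remain valid. ∎

**Theorem 4.** Take $h=1$, $\zeta=-M$ and $n=\lceil e^M\rceil$, with no anchor, and let $V=\dot\mu$. Then $q\lesssim M^3$. Under $\theta^x$, the head of group $x$ has index 0, its probes have index $-1$, and all other indices lie in $[-M-3,-M+1]$. Assumptions 1–3 hold and $\Delta\gtrsim1$.

By (11), a confusing parameter moves some probe of group $x$ by $|\alpha|+\|w\|_\infty\ge2t_0$ in absolute value. The mean of that probe changes by $\gtrsim t_0$. Hence

$$C(\theta^x)\lesssim q/t_0^2\lesssim M^2q^3\lesssim M^{11}.$$

Outside group $x$, the means under $\theta^0$ and $\theta^x$ are both of order $e^{-M}$, so one reward has divergence $\lesssim e^{-M}$. Inside group $x$, the divergence is $\lesssim1$. So (12) applies with $\iota$ a constant multiple of $e^{-M}$. On $F$, the regret is $\gtrsim T\gtrsim e^M\log(1/\delta)$, and $e^M$ is of order $1/c_\mu$. ∎
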